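# A Short Proof for Robust Non-Gaussian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Mesters (2020) propose a score test for independent component models whose asymptotic size does not depend on how close the shocks are to Gaussian. We give an elementary proof of their main theorem, with their statistic and eigenvalue threshold, under weaker moment conditions. The proof rests on two identities. A trace identity replaces eigenvalue and eigenprojection perturbation theory. A covariance identity removes the need for convergence rates for the information matrix and the higher sample moments. We also characterize the one case, zero information, in which the limiting rejection probability is zero instead of the nominal level.

**Keywords:** Score test, singular information matrix, eigenvalue truncation, independent component analysis.

## 1 Introduction

A test that draws its power from non-Gaussianity should remain valid when the data happen to be Gaussian. The obstacle is that the information matrix can then lose rank, and generalized inverses are discontinuous where the rank changes.

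The setting is the independent components analysis (ICA) model

$$Y=A(\alpha)^{-1}\epsilon, \tag{1}$$

in which $\epsilon\in\mathbb R^K$ has independent coordinates with unknown densities and $\alpha\in\mathbb R^L$. To test $H_0:\alpha=\alpha_0$, Lee and Mesters (2020), henceforth LM, estimate the efficient score and its variance. They discard the eigenvalues below a threshold $\nu_n$ and compare the resulting quadratic form with a chi-squared quantile. Their main result, Theorem 1, says that the null rejection probability tends to the nominal level.

Their proof has two stages. The first derives a rate for the whole estimated information matrix, using strong laws with rates in two moment regimes and two supplementary lemmas. The second passes to the truncated inverse through Weyl's perturbation theorem, the continuity of total eigenprojections, and the rank criterion for continuity of the Moore–Penrose inverse.

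We replace both stages. A trace identity shows that the truncated inverse is consistent as soon as the rank is not overestimated. To rule out overestimation, it suffices to look at the null space of the information matrix. There the true score vanishes, and a covariance identity shows that the estimated skewness and kurtosis drop out too. What remains is exactly the error that the hypotheses of the theorem bound. The only tools are the law of large numbers, the central limit theorem, the Slutsky and continuous mapping theorems, Cauchy–Schwarz, and diagonalization of a symmetric matrix.

Two bodies of work are closest to this paper. The first concerns score tests in the ICA model, whose efficient score goes back to Amari and Cardoso (1997); see also Chen and Bickel (2006). Lee and Mesters (2024) and Hoesch, Lee and Mesters (2024) develop the test for richer models and prove local robustness results, which we do not revisit. Lee (2024) gives a general theory in which consistency of the pseudo-inverse and of the rank is assumed, and points to thresholding at a suitable rate as a way to verify it. His Theorem 1 already separates the case of rank zero, as we do below.

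The second concerns quadratic forms with singular variance. Andrews (1987) identified the role of rank consistency, and the truncation is due to Lütkepohl and Burda (1997). Dufour and Valéry (2011) study regularized inverses through total eigenprojections. The idea that null eigenvalues are estimated especially accurately, so that small thresholds suffice, appears in other settings, for instance in Bunea, She and Wegkamp (2011) and Alegre and Escanciano (2023). Our trace identity is the unequal-rank form of a familiar formula for the distance between two projections (cf. Davis and Kahan, 1970). Making a matrix invertible by adding the projection on its kernel is a textbook device. Our contribution is to combine these elementary facts with the covariance identity (8) into a complete proof.

Section 2 states a general result for truncated score statistics. Section 3 applies it to model (1), and Section 4 concludes. Appendix A contains the proofs, none of which relies on a result from the papers above.

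## 2 Robust testing with a singular variance

Let $Z_n$ be random vectors in $\mathbb R^L$, let $\hat V_n$ be random symmetric positive semidefinite $L\times L$ matrices, and let $0<\nu_n\to0$ be constants. Form $\hat V_n^t$ from $\hat V_n$ by setting to zero every eigenvalue smaller than $\nu_n$. With $\dagger$ denoting the Moore–Penrose inverse, put

$$S_n=Z_n'\hat V_n^{t,\dagger}Z_n,\qquad r_n=\operatorname{rank}(\hat V_n^t). \tag{2}$$

Fix $a\in(0,1)$ and let $c_n$ be the $1-a$ quantile of $\chi^2_{r_n}$, where $\chi^2_0$ is the point mass at zero. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rightsquigarrow$ for weak convergence.

**Assumption 1.** *For a positive semidefinite matrix $V$ of rank $r$:*

1. *$Z_n\rightsquigarrow Z\sim\mathcal N(0,V)$;*
2. *$\hat V_n\xrightarrow{P}V$;*
3. *with probability tending to one, $v'\hat V_nv<\nu_n$ for all unit vectors $v\in\ker V$.*

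In place of parts 2 and 3, LM require $P(\|\hat V_n-V\|<\nu_n)\to1$, which implies both. Our version asks for no rate outside $\ker V$, and part 3 is vacuous when $V$ is nonsingular.

**Proposition 1.** *Under Assumption 1, $P(r_n=r)\to1$ and $S_n\rightsquigarrow\chi^2_r$. Moreover, $P(S_n>c_n)$ tends to $a$ if $r\ge1$ and to $0$ if $r=0$.*

## 3 Robust inference in the ICA model

### 3.1 Model and score

Let $Y_1,\dots,Y_n$ be independent draws from (1), where $A(\alpha)$ is invertible and continuously differentiable. We work under $H_0$ throughout, so the shocks $A(\alpha_0)Y_i$ are observed and i.i.d. The symbol $\mathbb P_n$ denotes the average over the sample. Let $\eta_k$ be the density of $\epsilon_k$, and let $\phi_k$ be the derivative of $\log\eta_k$.

**Assumption 2.** *The shocks $\epsilon_1,\dots,\epsilon_K$ are independent, and for each $k$:*

1. *$\mathbb E\epsilon_k=0$, $\mathbb E\epsilon_k^2=1$ and $1+(\mathbb E\epsilon_k^3)^2<\mathbb E\epsilon_k^4<\infty$;*
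2. *$\mathbb E\phi_k(\epsilon_k)=0$ and $\mathbb E\phi_k(\epsilon_k)^2<\infty$.*

This is implied by Assumption 2 of LM. They also require continuously differentiable root densities, moments of order $4+\delta$ for $\epsilon_k$ and $\phi_k(\epsilon_k)$, and prescribed values of $\mathbb E\phi_k(\epsilon_k)\epsilon_k^m$ for $m=1,2,3$.

Let $\zeta_{kj}\in\mathbb R^L$ be the vector whose $l$th coordinate is the $(k,j)$ entry of $[\partial A(\alpha_0)/\partial\alpha_l]A(\alpha_0)^{-1}$. Set

$$h_k=\begin{pmatrix}\epsilon_k\\ \epsilon_k^2-1\end{pmatrix},\qquad M_k=\mathbb Eh_kh_k'=\begin{pmatrix}1&\mathbb E\epsilon_k^3\\ \mathbb E\epsilon_k^3&\mathbb E\epsilon_k^4-1\end{pmatrix},\qquad \tau_k=M_k^{-1}\begin{pmatrix}0\\-2\end{pmatrix}.$$

Assumption 2 makes $M_k$ positive definite. The score and the information matrix are

$$\tilde\ell=\sum_{k\ne j}\zeta_{kj}\,\phi_k(\epsilon_k)\epsilon_j+\sum_k\zeta_{kk}\,\tau_k'h_k,\qquad \tilde I=\mathbb E\tilde\ell\tilde\ell', \tag{3}$$

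where the first sum runs over ordered pairs. LM show that $\tilde\ell$ is the efficient score. We take (3) as a definition and never use efficiency.

### 3.2 The score test

Define $\hat\tau_k$ like $\tau_k$, with $\mathbb P_n\epsilon_k^3$ and $\mathbb P_n\epsilon_k^4$ in place of the third and fourth moments. Its value when the resulting matrix is singular is immaterial. The estimates $\hat\phi_k$ of $\phi_k$ may depend on the whole sample, subject to the following condition.

**Assumption 3.** *For a sequence $0<\nu_n\to0$ and all $k\ne j$, the errors $d_{kj}=[\hat\phi_k(\epsilon_k)-\phi_k(\epsilon_k)]\epsilon_j$ satisfy*

$$\mathbb P_nd_{kj}=o_P(n^{-1/2}),\qquad \mathbb P_nd_{kj}^2=o_P(\nu_n).$$

Assumption 3 of LM is this condition for a particular sequence. With $p=\min\{1+\delta/4,2\}$, they take $\nu_n=n^{2(1-p)/p}$ if $p<2$, and $\nu_n=n^{-1}(\log n)^{1+2\rho}$ for some $\rho>0$ if $p=2$.

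Let $\hat\ell$ be the score in (3) with $\hat\phi_k,\hat\tau_k$ substituted for $\phi_k,\tau_k$. Put $\hat I_n=\mathbb P_n\hat\ell\hat\ell'$ and truncate its eigenvalues at $\nu_n$. The statistic of LM is

$$\hat S_n^{SR}=n\,(\mathbb P_n\hat\ell)'\,\hat I_n^{t,\dagger}\,(\mathbb P_n\hat\ell).$$

**Theorem 1.** *Suppose $H_0$ and Assumptions 2 and 3 hold. Let $r=\operatorname{rank}(\tilde I)$ and $r_n=\operatorname{rank}(\hat I_n^t)$, and for $a\in(0,1)$ let $c_n$ be the $1-a$ quantile of $\chi^2_{r_n}$. Then $P(r_n=r)\to1$, $\hat S_n^{SR}\rightsquigarrow\chi^2_r$, and*

$$P(\hat S_n^{SR}>c_n)\to\begin{cases}a&\text{if }\tilde I\ne0,\\ 0&\text{if }\tilde I=0.\end{cases}$$

Three remarks relate this statement to the original. First, for $\tilde I\neq0$ it contains Theorem 1 of LM. Their high-level assumption excludes $\tilde I=0$, although their theorem does not repeat the exclusion. Example 1 shows that the exclusion is necessary.

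Second, the theorem covers the threshold $\nu_n$ that LM state. Their proof ends with $\|\hat I_n-\tilde I\|=o_P(\nu_n^{1/2})$, whereas their general proposition needs this error to be below $\nu_n$. As written, it therefore justifies the larger threshold $\nu_n^{1/2}$. Example 2 shows that a better bound on the whole matrix cannot close this gap.

Third, Assumption 3 continues to hold when $\nu_n$ is replaced by a larger sequence tending to zero. The theorem thus covers all such thresholds as well, including $\nu_n^{1/2}$.

### 3.3 Zero information and two examples

Nothing in this subsection is needed to prove Theorem 1. We first describe exactly when the information vanishes, under two further conditions that LM also impose.

**Proposition 2.** *Suppose Assumption 2 holds, each $\eta_k$ is continuously differentiable, and $\mathbb E\phi_k(\epsilon_k)\epsilon_k=-1$. Then $\tilde I=0$ if and only if, for all $k$ and $j$, we have $\zeta_{kj}=-\zeta_{jk}$, and $\zeta_{kj}=0$ unless both $\epsilon_k$ and $\epsilon_j$ are Gaussian.*

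So the exception arises only when, to first order, $\alpha$ does nothing but rotate Gaussian shocks. It never arises for $\alpha=\operatorname{vec}(A)$, where $\zeta_{kk}\neq0$.

In both examples below, $K=2$ and $A(\alpha)$ is the rotation by the angle $\alpha$, so $\zeta_{11}=\zeta_{22}=0$ and $\zeta_{21}=-\zeta_{12}=1$. We take $\epsilon_1$ standard normal and $\hat\phi_k=\phi_k$, which gives

$$\hat\ell=\tilde\ell=\epsilon_1[\epsilon_2+\phi_2(\epsilon_2)].$$

**Example 1.** Let $\epsilon_2$ be standard normal. All hypotheses of Theorem 1 of LM hold, but $\hat\ell=0$ and the test never rejects.

**Example 2.** Let $\epsilon_2$ be standardized logistic. The hypotheses of LM hold with $p=2$, so $\sqrt n\,\nu_n\to0$. Yet $\sqrt n(\hat I_n-\tilde I)=\sqrt n(\mathbb P_n\tilde\ell^2-\mathbb E\tilde\ell^2)$ has a nondegenerate normal limit. Hence $P(|\hat I_n-\tilde I|<\nu_n)\to0$ and their high-level condition fails, while Theorem 1 gives the limit $a$.

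## 4 Conclusion

The validity of the LM test needs only consistency of the estimated information matrix, together with a bound on the null space of its limit. In the ICA model that bound comes directly from the assumed accuracy of the density score estimates. This shortens the proof, establishes the result at the originally stated threshold, and lowers the moment requirements to four for the shocks and two for their density scores.

## Appendix A: Main proofs

*Proof of Proposition 1.* Every unit vector $v$ in the range of $\hat V_n^t$ satisfies $v'\hat V_nv\ge\nu_n$. On the event in part 3 of Assumption 1, this range therefore meets $\ker V$ only at zero. Counting dimensions gives $r_n\le r$ on that event.

Let $\Pi$ and $\hat\Pi_n$ be the orthogonal projections on $\ker V$ and $\ker\hat V_n^t$. Their traces are $L-r$ and $L-r_n$. Expand $\|\hat\Pi_n-\Pi\|_F^2=\operatorname{tr}\hat\Pi_n+\operatorname{tr}\Pi-2\operatorname{tr}(\hat\Pi_n\Pi)$ and substitute $\Pi=I_L-VV^\dagger$ in the last term. This gives the trace identity

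$$(r-r_n)+\|\hat\Pi_n-\Pi\|_F^2=2\operatorname{tr}(\hat\Pi_nVV^\dagger). \tag{4}$$

The right side is $o_P(1)$, because the discarded eigenvalues lie in $[0,\nu_n)$ and so

$$\|\hat\Pi_nV\|\le\|\hat\Pi_n\hat V_n\|+\|\hat V_n-V\|\le\nu_n+\|\hat V_n-V\|=o_P(1).$$

With probability tending to one, both terms on the left of (4) are nonnegative, and the first is an integer. Hence $P(r_n=r)\to1$ and $\hat\Pi_n\xrightarrow{P}\Pi$.

The matrices $\hat V_n+\hat\Pi_n$ and $V+\Pi$ are positive definite. Continuity of the ordinary inverse gives

$$\hat V_n^{t,\dagger}=(\hat V_n+\hat\Pi_n)^{-1}(I_L-\hat\Pi_n)\xrightarrow{P}(V+\Pi)^{-1}(I_L-\Pi)=V^\dagger, \tag{5}$$

where the two equalities are read off in eigenbases of $\hat V_n$ and $V$. By Slutsky's theorem, $S_n\rightsquigarrow Z'V^\dagger Z$. In an eigenbasis of $V$, this limit is a sum of $r$ squared independent standard normals.

If $r\ge1$, then on $\{r_n=r\}$ the critical value is the $1-a$ quantile of the continuous law $\chi^2_r$, so $P(S_n>c_n)\to a$. If $r=0$, then $S_n=c_n=0$ on $\{r_n=r\}$, so $P(S_n>c_n)\to0$. □

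*Proof of Theorem 1.* We check Assumption 1 for $Z_n=\sqrt n\,\mathbb P_n\hat\ell$, $\hat V_n=\hat I_n$ and $V=\tilde I$.

*Parts 1 and 2.* By Assumption 2, $h_k$ and $\tilde\ell$ are centered and square integrable. The law of large numbers and the invertibility of $M_k$ give $\hat\tau_k\xrightarrow{P}\tau_k$. By definition,

$$\hat\ell-\tilde\ell=\sum_{k\ne j}\zeta_{kj}\,d_{kj}+\sum_k\zeta_{kk}\,(\hat\tau_k-\tau_k)'h_k. \tag{6}$$

Both $\sqrt n\,\mathbb P_nh_k$ and $\mathbb P_n\|h_k\|^2$ are $O_P(1)$, so Assumption 3 yields

$$\sqrt n\,\mathbb P_n(\hat\ell-\tilde\ell)=o_P(1),\qquad e_n:=\big(\mathbb P_n\|\hat\ell-\tilde\ell\|^2\big)^{1/2}=o_P(1). \tag{7}$$

Part 1 follows from (7) and the central limit theorem for $\tilde\ell$. Part 2 follows from the law of large numbers for $\tilde\ell\tilde\ell'$, since by Cauchy–Schwarz

$$\|\hat I_n-\mathbb P_n\tilde\ell\tilde\ell'\|\le2e_n\big(\mathbb P_n\|\tilde\ell\|^2\big)^{1/2}+e_n^2=o_P(1).$$

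*Part 3.* For each $m$ we have the covariance identity

$$\mathbb E\big[\tilde\ell\,(\epsilon_m^2-1)\big]=-2\zeta_{mm}. \tag{8}$$

To see this, multiply the score in (3) by $\epsilon_m^2-1$. In a term $\phi_k(\epsilon_k)\epsilon_j(\epsilon_m^2-1)$ with $k\ne j$, at least one of $k,j$ differs from $m$. The corresponding factor is centered and independent of the other two, so the term has mean zero. The same holds for $\tau_k'h_k(\epsilon_m^2-1)$ when $k\ne m$. For $k=m$ its mean is the second coordinate of $M_m\tau_m$, which is $-2$.

Now let $v\in\ker\tilde I$. Then $\mathbb E(v'\tilde\ell)^2=0$, so $v'\tilde\ell=0$ almost surely, and (8) forces $v'\zeta_{mm}=0$ for every $m$. Equation (6) therefore reduces to

$$v'\hat\ell=\sum_{k\ne j}(v'\zeta_{kj})\,d_{kj}.$$

Taking a basis of $\ker\tilde I$ shows that, almost surely, this holds at every observation for all such $v$ at once. By Cauchy–Schwarz and Assumption 3, every unit vector $v\in\ker\tilde I$ then satisfies

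$$v'\hat I_nv=\mathbb P_n(v'\hat\ell)^2\le\Big(\sum_{k\ne j}\|\zeta_{kj}\|^2\Big)\sum_{k\ne j}\mathbb P_nd_{kj}^2=o_P(\nu_n).$$

The bound does not depend on $v$, so part 3 holds and Proposition 1 applies. □

*Proof of Proposition 2.* Put $\gamma_k=\mathbb E[\phi_k(\epsilon_k)+\epsilon_k]^2=\mathbb E\phi_k(\epsilon_k)^2-1$. A Gaussian shock has $\gamma_k=0$. Conversely, if $\gamma_k=0$, then $\eta_k$ is a positive multiple of $e^{-x^2/2}$ on each component interval of $\{\eta_k>0\}$. Continuity of $\eta_k$ rules out a finite endpoint, so $\epsilon_k$ is Gaussian.

Attach to each term of the score in (3) its index set, $\{k,j\}$ or $\{k\}$. Terms with different index sets are uncorrelated, because their product contains a centered factor independent of the rest. For $k\ne j$ we also have

$$\mathbb E[\phi_k(\epsilon_k)^2\epsilon_j^2]=1+\gamma_k,\qquad \mathbb E[\phi_k(\epsilon_k)\epsilon_j\,\phi_j(\epsilon_j)\epsilon_k]=1.$$

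Therefore

$$\operatorname{tr}\tilde I=\sum_{k<j}\|\zeta_{kj}+\zeta_{jk}\|^2+\sum_{k\ne j}\gamma_k\|\zeta_{kj}\|^2+\sum_k(\tau_k'M_k\tau_k)\|\zeta_{kk}\|^2.$$

All terms are nonnegative and $\tau_k'M_k\tau_k>0$. The trace, and with it $\tilde I$, vanishes exactly under the stated conditions. □
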